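# Post-Integrated Inference without Control Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

When many outcomes share a latent state that is associated with the treatment, direct effects are usually identified by declaring some outcomes unaffected or by assuming that few are affected. We show that neither assumption is needed when the latent manifold is curved. In the partially linear model, confounding and mediation redistribute observations along this manifold, whereas direct effects translate it. The effects are therefore identified up to the translations that leave the manifold unchanged. We construct an estimator that learns equations for the manifold and uses them to remove the treatment from an embedding of all the outcomes. With $n$ observations and $p$ outcomes, every one of which may be affected, it lies within $O(p^{-1}+n^{-1/2-c})$ of an oracle that observes the latent state, simultaneously for all outcomes. Oracle inference follows when $p/\sqrt n\to\infty$. Lower bounds show that neither this growth condition nor the curvature condition can be dropped.

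## 1 Introduction

In single-cell experiments, much of the variation in gene expression comes from a latent state, such as developmental stage or position in the cell cycle. The usual analysis estimates an embedding of this state and adjusts for it. However, the treatment may affect the outcomes from which the embedding is computed. Adjustment then removes part of the effect and creates spurious effects elsewhere.

Two remedies are standard. One computes the embedding from control outcomes that are known to be unaffected (Gagnon-Bartsch & Speed, 2012). The other assumes that the effects are sparse (Wang et al., 2017). Du et al. (2024) carry the first remedy to nonlinear models under the name *post-integrated inference*. They leave open how to construct valid controls from data, and for unknown controls they suggest linearizing the model and assuming sparsity. The nonparametric theories of Feng (2026) and Deaner et al. (2026) also rely on proxies that the treatment does not affect. Appendix A reviews related work.

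Formally, let $Y\in\mathbb R^p$ be the outcomes, $X\in\mathbb R^d$ the treatment and $U$ the latent state, and consider

$$
Y=\beta X+h(U)+\varepsilon,\qquad E(\varepsilon\mid X,U)=0. \tag{1}
$$

The function $h$ is unknown, and the causal order of $X$ and $U$ is arbitrary. The rows $\beta_j$ of $\beta$ are the direct effects. If $h(U)=\Gamma U$, replacing $(U,\beta)$ by $(U+\alpha X,\beta-\Gamma\alpha)$ changes nothing observable. This is the usual reason for requiring controls, and it depends on the range of $h$ being flat.

To see what curvature changes, take a binary treatment and two noiseless outcomes,

$$
Y_1=\beta_1X+U,\qquad Y_2=\beta_2X+U^2 .
$$

Untreated observations lie on a parabola with vertex $(0,0)$. Treated observations lie on a parabola with vertex $(\beta_1,\beta_2)$. Dependence between $X$ and $U$ changes where the observations fall on each parabola, but cannot move a vertex. Both effects are identified, although neither outcome is a control. Linearizing $h$ discards this information.

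We make three contributions. First, we characterize identification in (1) by the translation symmetries of the latent manifold (Theorem 1). Second, we construct valid controls from affected outcomes and obtain oracle inference on every direct effect (Theorems 2 and 3). The manifold is unknown, the effects may be dense, and the noise may be heteroscedastic and weakly dependent across outcomes. Third, we show that flat directions rule out root-$n$ inference and that the requirement $p/\sqrt n\to\infty$ is sharp (Theorem 4).

## 2 Post-integrated inference without controls

### 2.1 Nonparametric identification

For fixed $p$, something must separate the noise from the latent state. The following assumption is used only in this subsection.

**Assumption 1 (Known noise).** The error $\varepsilon$ is independent of $(X,U)$ and has a known distribution whose characteristic function has no zeros.

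A *rival* is a model $(b,h',U')$ of the form (1) that satisfies Assumption 1 and gives the same law of $(X,Y)$. Neither $h'$ nor the dimension of $U'$ is restricted. A model has *positivity* if the law of $(X,U)$ has the same null sets as the product of its marginals. It has *overlap* if $E\{\operatorname{Cov}(X\mid U)\}$ is nonsingular. Overlap allows latent states that occur under only one treatment. For a closed set $M\subset\mathbb R^p$, let

$$
G(M)=\{g\in\mathbb R^p:M+g=M\}.
$$

**Theorem 1 (Nonparametric identification).** *Let Assumption 1 hold.*

*(i) Let $M$ be the support of $h(U)$. If the true model and a rival both have positivity, then $(\beta-b)(x-x')\in G(M)$ for all $x,x'$ in the support of $X$.*

*(ii) Let $X$ be binary. Suppose $h(U)$ has a density with respect to volume on a connected real-analytic submanifold $M$ that is closed in $\mathbb R^p$ and has no boundary. Then every rival with overlap has $b\in\beta+G(M)$. If the density is positive and the true model has positivity, every $b\in\beta+G(M)$ arises from a rival with positivity.*

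In a Gaussian linear factor model, $G(M)$ is the loading space, which recovers the familiar ambiguity. For a parabola, or for any bounded set, $G(M)=\{0\}$.

### 2.2 Semiparametric inference with constructed controls

Write $\eta=X-E(X\mid U)$ and $\zeta_j=Y_j-E(Y_j\mid U)$, and let $\mathbb P_n$ denote the sample mean. The projected direct effect of Du et al. (2024) and its oracle estimator are

$$
\beta_j=E(\zeta_j\eta^\top)\{E(\eta\eta^\top)\}^{-1},\qquad
\tilde\beta_j=\mathbb P_n(\zeta_j\eta^\top)\{\mathbb P_n(\eta\eta^\top)\}^{-1}.
$$

Under (1), this $\beta_j$ is the $j$th row of $\beta$. The oracle observes $U$ and knows both regression functions. We approximate it in three steps.

(i) *Reduction.* Compute a linear embedding $Z\in\mathbb R^k$ of the outcomes, such as their leading principal components. It has the form

$$
Z=\theta X+T+\xi, \tag{2}
$$

where $T$ is a function of $U$ and $\xi$ is averaged noise. Valid controls would give $\theta=0$. Here $\theta\in\mathbb R^{k\times d}$ is unknown.

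(ii) *Alignment.* Call $R:\mathbb R^k\to\mathbb R^k$ an *equation* for the latent set if $R(T)=0$ almost surely. For a candidate $\theta'$, put $e=\theta-\theta'$ and $V=Z-\theta'X$. Up to noise, $R(V)\approx DR(T)eX$, where $DR$ is the Jacobian. Hence $E\{R(V)\eta^\top\}$ is approximately

$$
J_R(e)=E\{DR(T)\,e\operatorname{Cov}(X\mid U)\}.
$$

Each matrix $DR(T)$ annihilates the tangent directions at $T$. The average $J_R$ can still be invertible, because those directions vary with $T$. We learn such an $R$ and solve for $e$.

(iii) *Inference.* Use $Z-\hat\theta X$ as the control in the double residual estimator of Robinson (1988).

Fix an integer $t\ge2$. Write $\|f\|_{(t)}\le L$ if the derivatives of $f$ of orders $0,\dots,t-1$ are bounded by $L$ in operator norm and the last is $L$-Lipschitz. For $L\ge1$, let $\mathcal F_q$ be the set of such maps from $\mathbb R^k$ to $\mathbb R^q$. Unmarked norms and inner products are Euclidean or Frobenius.

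**Algorithm 1 (Post-integrated inference without controls).**

*Input:* independent, identically distributed observations $(X_i,Y_i,Z_i)$, $i\le n$, and constants $t,L$.

1. Over a $(\log n)^{-2}$-net of $\{\theta':\|\theta'\|\le L\}$, choose $\hat\theta$ to maximize
$$
\hat v(\theta')=\min_f\mathbb P_n\|X-f(Z-\theta'X)\|^2 ,
$$
where $f$ is $(\log n)$-Lipschitz with values in the unit ball.

2. Repeat the following $\lceil\log_2n\rceil$ times, with $V=Z-\hat\theta X$.

   (a) Let $\hat\pi$ minimize $\mathbb P_n\|X-f(V)\|^2$ over $\mathcal F_d$. Put $\hat\eta=X-\hat\pi(V)$ and $\hat J_R(e)=\mathbb P_n\{DR(V)\,eX\hat\eta^\top\}$.

   (b) Let $\hat R$ minimize $\mathbb P_n\|R(V)\|^2$ over $R\in\mathcal F_k$, subject to $\langle e,\hat J_R(e)\rangle\ge\|e\|^2$ for all $e$. If no $R$ is feasible, go to step 3.

   (c) Replace $\hat\theta$ by $\hat\theta+\hat J_{\hat R}^{-1}[\mathbb P_n\{\hat R(V)\hat\eta^\top\}]$.

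3. With the final $V$, recompute $\hat\eta$. Let $\hat m_j$ minimize $\mathbb P_n\{Y_j-f(V)\}^2$ over $\mathcal F_1$.

*Output:* $\hat\beta_j=\mathbb P_n[\{Y_j-\hat m_j(V)\}\hat\eta^\top]\,\hat\Sigma^{-1}$, where $\hat\Sigma=\mathbb P_n(\hat\eta\hat\eta^\top)$.

Every function is fitted by a convex program. The latent dimension is not an input.

## 3 Statistical properties with estimated embeddings

### 3.1 Error of the direct effects

We first treat a general embedding of the form (2). The latent set need not be a manifold. The constant $\Lambda$ is fixed, and $\ell$ measures the embedding noise.

**Assumption 2 (Regularity).** We have $\|X\|\le1$, $\|\theta\|\le L$ and $E(\eta\eta^\top)\succeq I/\Lambda$. The variable $T$ lies in a subset $M$ of the ball of radius $L$. For some $r<2t$ and all $x\in(0,1]$, the set $M$ can be covered by $\Lambda x^{-r}$ balls of radius $x$. If $\zeta$ is any $\zeta_j$ or any coordinate of $\eta$, then

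$$
\|E(\zeta\xi\mid U)\|\le\Lambda\ell^2,\qquad
E\big[\exp\{(\zeta^2+\|\xi\|^2/\ell^2)/\Lambda^2\}\mid U\big]\le2 .
$$

**Assumption 3 (Smooth regression functions).** $E(X\mid U)=\pi(T)$ and $E(Y_j\mid U)=m_j(T)$, with $\pi\in\mathcal F_d$ and $m_j\in\mathcal F_1$.

**Assumption 4 (Alignment).** (i) Some $R\in\mathcal F_k$ vanishes on $M$ and satisfies $\langle e,J_R(e)\rangle\ge2\|e\|^2$ for all $e$.

(ii) Whenever $a_0\le\|e\|\le2L$, some $\Lambda$-Lipschitz $f$ with values in the unit ball satisfies
$$
E\|X-f(T+eX)\|^2\le E\|\eta\|^2-1/\Lambda .
$$

Part (i) excludes flat directions. Part (ii) says that a substantially wrong alignment makes the treatment easier to predict. It is used only to find a starting value.

**Theorem 2 (Construction of controls).** *There are constants $a_0=a_0(L)\in(0,1)$ and $c=c(r,t)>0$ with the following property. Suppose Assumptions 2–4 hold, $p\le n^\Lambda$ and $\ell\le n^{-1/\Lambda}$. Then, with probability tending to one uniformly over such models,*

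$$
\|\hat\theta-\theta\|+\max_{j\le p}\|\hat\beta_j-\tilde\beta_j\|\le C(\ell^2+n^{-1/2-c}),
$$

*where $C$ depends only on $d,k,r,t,L$ and $\Lambda$.*

When $\ell=o(n^{-1/4})$, the contamination $\theta$ is estimated faster than the root-$n$ rate. This is possible because $R(T)$ is exactly zero, so the variation of the latent state contributes no first-order noise. Constructing the controls then has no first-order cost.

**Remark 1 (Known controls).** Suppose $\theta$ is known to lie in a linear subspace, as happens when some coordinates of $Z$ are built from valid controls. Restrict the net and $e$ to that subspace, and project $\hat J_R$ and the moment in step 2(c) onto it. The proof is unchanged, and Assumption 4 is needed only on the subspace. Controls are thus required only for the directions that the geometry leaves undetermined.

### 3.2 Oracle inference with principal components

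We now give conditions on (1) under which ordinary principal components provide such an embedding. Put $\bar h=h/\sqrt p$.

**Assumption 5 (Nonlinear factor model).** Model (1) holds with $\|X\|\le1$ and $\max_j\|\beta_j\|\le L_0$. In addition:

(i) $U$ takes values in a fixed compact $C^\infty$ submanifold $\mathcal U\subset\mathbb R^D$ of dimension $r<2t$, and its density there is at least $1/L_0$. The manifold may be disconnected and may have a boundary.

(ii) Each $h_j$ and the function $E(X\mid U=\cdot)$ extend to $\mathbb R^D$ with $\|\cdot\|_{(t)}\le L_0$. Also, $\|\bar h(u)-\bar h(u')\|\ge\|u-u'\|/L_0$ on $\mathcal U$.

(iii) $E\{\exp(a^\top\varepsilon)\mid X,U\}\le\exp(L_0\|a\|^2)$ for all $a$, and each row of $\operatorname{Cov}(\varepsilon\mid X,U)$ has $\ell_1$-norm at most $L_0$.

Let $N_u$ be the orthogonal projection onto the normal space of $h(\mathcal U)$ at $h(u)$. Define

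$$
\mathcal I(a)=E\|N_U\,a\eta\|^2\qquad(a\in\mathbb R^{p\times d}).
$$

We call $a\ne0$ a *flat direction* if $\mathcal I(a)=0$.

**Assumption 6 (Curvature).** (i) For a fixed $\gamma>0$, $\mathcal I(a)\ge\gamma\|a\|^2$ for all $a$.

(ii) For each $s\in(0,1)$ there is a fixed $\Lambda_0(s)$ such that, whenever $s\le\|e\|\le1/s$, some $\Lambda_0(s)$-Lipschitz $f$ with values in the unit ball satisfies
$$
E\|X-f\{\bar h(U)+eX\}\|^2\le E\|\eta\|^2-1/\Lambda_0(s).
$$

**Remark 2 (Examples).** Let $X$ be binary with positivity, and let the law of $(X,\bar h(U))$ be the same for all $p$ up to an isometric embedding. Assumption 6 then holds if $\bar h(\mathcal U)$ is a parabolic arc, or any compact connected analytic manifold without boundary. For (i), no direction is everywhere tangent; in the second case, $a$ is normal at a maximizer of $a^\top h$. For (ii), the proof of Theorem 1 shows that $\bar h(U)+eX$ determines $X$ whenever $e\ne0$. Bounded Lipschitz functions are dense in $L_2$, and compactness in $e$ gives uniform constants.

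Take $m=\lceil n/\log n\rceil$ additional observations. Let the rows of $A$ be the orthonormal eigenvectors of $\mathbb P_m(YY^\top)/p$ whose eigenvalues are at least $\tau$. Run Algorithm 1 with $Z=AY/\sqrt p$.

**Theorem 3 (Oracle equivalence without controls or sparsity).** *Suppose Assumptions 5 and 6 hold and $n^{1/L_0}\le p\le n^{L_0}$. Fix $L$ sufficiently large and then $\tau>0$ sufficiently small, both depending only on the fixed quantities in the assumptions. With probability tending to one uniformly over such models,*

$$
\max_{j\le p}\|\hat\beta_j-\tilde\beta_j\|\le C\big(p^{-1}+n^{-1/2-c}\big). \tag{3}
$$

*The bound also holds for a further outcome $Y_0$ that is not used in the embedding and need not satisfy (1). It suffices that $\|E(Y_0\mid U=\cdot)\|_{(t)}\le L_0$, $E\{\exp(\zeta_0^2/L_0^2)\mid U\}\le2$ and $\sum_i|E(\zeta_0\varepsilon_i\mid U)|\le L_0$.*

The number of retained components stays bounded, although the rank of $\operatorname{Cov}\{h(U)\}$ may diverge. The components only have to embed the manifold with small distortion.

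**Corollary 1 (Asymptotic normality).** *In Theorem 3, suppose $p/\sqrt n\to\infty$. Let $j=j_n\le p$ be such that the eigenvalues of $E(\varepsilon_j^2\eta\eta^\top)$ are bounded away from zero. Put*

$$
\hat\varepsilon_j=Y_j-\hat m_j(V)-\hat\beta_j\hat\eta,\qquad
\hat S_j=\hat\Sigma^{-1}\mathbb P_n(\hat\varepsilon_j^2\hat\eta\hat\eta^\top)\hat\Sigma^{-1}.
$$

*Then $\sqrt n\,\hat S_j^{-1/2}(\hat\beta_j-\beta_j)^\top\to\mathcal N(0,I_d)$ in distribution.*

In particular, one can test whether a proposed control outcome is really unaffected. For comparison, the result of Du et al. (2024) for the same estimand requires known controls and an embedding error of $o(n^{-1/2})$. Here every outcome may be affected, and an error of $o(n^{-1/4})$ suffices.

### 3.3 Lower bounds

**Theorem 4 (Necessity).**

*(i) Fix $p$ and a model satisfying Assumption 5. Suppose $X$ takes finitely many values, $\varepsilon\sim\mathcal N(0,I_p)$ is independent of $(X,U)$, and $h$ and the densities of $U$ given $X$ are $C^\infty$. If $\mathcal U$ has a boundary, suppose $\operatorname{Cov}(X\mid U)=0$ near it. For every $a$, there is a path $P_s$ of models of the form (1), with effect $\beta+sa$, along which $h$ and these densities vary smoothly and*

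$$
\operatorname{KL}(P_s,P_0)\le s^2\mathcal I(a)/2+O(|s|^3).
$$

*If $a$ is flat and $a_j\neq0$, there are $c_1,c_2>0$ such that, for large $n$, every estimator of $\beta_j$ has error at least $c_1n^{-1/4}$ with probability at least $1/4$ under $P_0$ or $P_{c_2n^{-1/4}}$.*

*(ii) Let $d=1$ and let $\mathcal U$ be the unit circle. For suitable constants and all large $p$, two models satisfying Assumptions 5 and 6 give the same law of $(X,Y)$ and have effects that differ by $1/p$ on every outcome.*

*(iii) There are also two such models with $\beta=0$ and a further outcome $Y_0$ as in Theorem 3. They give the same law of $(X,Y,Y_0)$, and their projected direct effects on $Y_0$ differ by at least $1/(3p)$.*

By (ii), the term $p^{-1}$ in (3) is unavoidable, and uniform oracle inference over this class requires $p/\sqrt n\to\infty$. By (iii), the same term remains for a further outcome even if all $p$ outcomes are known to be valid controls.

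**Remark 3 (The equivalent number of controls).** Let $d=1$ and $v=E\eta^2$. View $\mathcal I$ as the matrix $E\{\operatorname{Var}(X\mid U)N_U\}$, with smallest eigenvalue $\gamma>0$. The paths in (i) and the convolution theorem give the lower bound $(\mathcal I^{-1})_{jj}$ for the asymptotic variance of regular estimators of $\beta_j$. The oracle variance is $1/v$. Since $vI-\mathcal I$ is positive semidefinite with trace $rv$,

$$
\frac1p\Big(\frac1\gamma-\frac1v\Big)\le\frac1p\operatorname{tr}(\mathcal I^{-1})-\frac1v\le\frac r{p\gamma}.
$$

In a linear one-factor model with equal loadings and $q$ known controls, the same matrix restricted to the other outcomes has smallest eigenvalue $vq/p$. On this scale, curvature is worth $p\gamma/v$ control outcomes.

## 4 Discussion

The results replace the assumption that certain effects are zero by the assumption that the effects entering the embedding are additive. Some restriction of this kind is needed. If every effect could depend arbitrarily on $U$, the latent states could be relabelled separately under each treatment. Assumption 2 tolerates departures from additivity of order $\ell^2$ in $Z$, and outcomes outside the embedding may have heterogeneous effects.

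Several questions remain open. Theorem 3 keeps $\gamma$ fixed, while Remark 3 only shows that oracle variance requires $p\gamma\to\infty$. The constructions in Theorem 4(ii)–(iii) use weakly dependent noise, so independent noise may permit fewer outcomes. Nonlinear link functions are not covered. Finally, the search in step 1 is exponential in $kd$, and we have not studied tuning or numerical performance.

---

# Supplementary material

**Outline.** Appendix A discusses related work. Appendices B–E prove Theorems 1–4 in order. Auxiliary lemmas follow the proofs that use them.

**Notation.** We write $\|f\|_n^2=\mathbb P_n\|f\|^2$. "With high probability" means with probability tending to one uniformly over the models considered. Throughout, $n$ is sufficiently large.

## A Related work

**Adjustment for latent variables.** In linear factor models, Wang et al. (2017) identify the effects through controls or sparsity. Bing et al. (2022) estimate the component of the effects orthogonal to the loadings. Feng (2026) and Deaner et al. (2026) obtain root-$n$ inference under nonparametric latent structure from unaffected proxies or pre-treatment outcomes. The product-of-errors argument in our last step is standard (Robinson, 1988; Chernozhukov et al., 2018). The new step is the removal of the treatment from the embedding at a rate faster than $n^{-1/2}$.

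**Batch correction.** The closest identification result is that of Luo & Wei (2019), who separate additive batch effects from finitely many unknown subtypes in a Gaussian mixture. Cao & Ma (2025) give optimal rates for batch correction in a mixture model. Haghverdi et al. (2018) align nonlinear structures, assuming that the batch effect is nearly orthogonal to the biological variation. Theorem 3 allows a continuous nonparametric latent state and effects in any direction, and it provides inference for each outcome.

**Alignment of curves and surfaces.** That nonlinearity separates horizontal from vertical shifts is known for shape-invariant regression with observed covariates (Härdle & Marron, 1990; Blundell et al., 2007). Alignment through normal displacements goes back to Chen & Medioni (1992). Gelfand et al. (2003) use a matrix analogous to $\mathcal I$ to detect surfaces that can slide along themselves. Step 1 of Algorithm 1 uses an adversarial mixing criterion in the spirit of Ganin et al. (2016). Step 2(b) is related to vanishing component analysis (Livni et al., 2013).

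## B Nonparametric identification

*Proof of Theorem 1.* Put $T=h(U)$, $T'=h'(U')$ and $e=\beta-b$. Condition on $X$ and divide by the characteristic function of $\varepsilon$. This shows that $(X,T')$ has the same law as $(X,T+eX)$.

**Part (i).** Positivity passes from $U$ to $T$. Hence the support of $T$ given $X=x$ is $M$ for almost every $x$. Likewise, the support of $T'$ given $X=x$ is a fixed set $M'$. Thus $M+ex=M'$ for almost every $x$, and $e(x-x')\in G(M)$ for almost every pair. Since $G(M)$ is closed, the claim extends to the support of $X$.

**Part (ii).** Put $M'=M-e$ and suppose that $M\cap M'$ has positive volume in $M$. Let $O$ be the interior of $M\cap M'$ relative to $M$.

Locally, $M'$ is the zero set of finitely many analytic functions. An analytic function on a connected manifold vanishes identically if it vanishes on a set of positive volume. It follows that $O$ is nonempty. A limit point of $O$ belongs to the closed set $M'$, and the same fact shows that it belongs to $O$. By connectedness, $M\subset M'$. The manifolds have equal dimension, so $M$ is open and closed in $M'$, and $M=M'$.

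Consequently, $e\notin G(M)$ implies $\operatorname{pr}(T+e\in M)=0$. Then $X=1\{T+eX\notin M\}$ almost surely. In the rival, $X$ is therefore a function of $U'$, and overlap fails.

Conversely, let $e\in G(M)$. Take $U'=T+eX$ and let $h'$ be the identity. Translation by $e$ preserves volume on $M$. Both conditional laws of $U'$ given $X$ are therefore equivalent to volume, so this rival has positivity. ∎

## C Direct effects with constructed controls

### C.1 Proof of Theorem 2

Here $K$ denotes constants depending only on $L$, while $C$ may also depend on $d,k,r,t,\Lambda$. Put

$$
\rho=n^{-1/4-c/2},\qquad\delta=\ell+\rho,\qquad V_0=T+\xi .
$$

We work on the event of Lemma C1. The bounds in Parts (2) and (3) hold simultaneously for all candidates $\theta'$, so they apply to the data-dependent iterates.

**Part (1) The starting value.** Let $v_n(e)=\inf_fE\|X-f(T+eX)\|^2$, where $f$ ranges over the class in step 1. Dropping $\xi$ changes the empirical loss by at most $4\log n\,\|\xi\|_n=o(1)$.

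On the ball of radius $3L$, this class has a $(1/\log n)$-net in the supremum norm whose log-cardinality is bounded by a power of $\log n$. Hoeffding's inequality and a union bound therefore give, with high probability,

$$
\max_{\theta'}|\hat v(\theta')-v_n(\theta-\theta')|=o(1).
$$

At the net point nearest to $\theta$, we have $v_n(e)\ge E\|\eta\|^2-4/\log n$. If $\|e\|\ge a_0$, Assumption 4(ii) gives $v_n(e)\le E\|\eta\|^2-1/\Lambda$. The starting value is thus within $a_0$ of $\theta$.

**Part (2) Regression errors.** Let $e=\theta-\theta'$ with $\|e\|\le1$, so that $V=V_0+eX$. Put

$$
\Delta=\|\hat\pi(V)-\pi(T)\|_n=\|\hat\eta-\eta\|_n .
$$

Comparing $\hat\pi$ with $\pi$ in the least squares problem gives

$$
\Delta^2\le\|\pi(V)-\pi(T)\|_n^2+2\mathbb P_n\{\eta^\top(\hat\pi-\pi)(V)\}.
$$

The first term is at most $L^2(\|e\|+\|\xi\|_n)^2$. Since $\|\eta\|\le2$, replacing $V$ by $V_0$ changes the second by at most $8L\|e\|$. Also,

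$$
\|(\hat\pi-\pi)(V_0)\|_n\le\Delta+L\|e\|+L\|\xi\|_n .
$$

Applying (S5) to each coordinate gives $\Delta^2\le K\|e\|+C\delta(\delta+\Delta+\|e\|)$. By Young's inequality,

$$
\Delta\le K\|e\|^{1/2}+C\delta. \tag{S1}
$$

The same argument, using $\mathbb P_n|\zeta_j|\le C$, gives

$$
\max_j\|\hat m_j(V)-m_j(T)\|_n\le C(\|e\|^{1/2}+\delta). \tag{S2}
$$

**Part (3) One update.** Let $R$ be as in Assumption 4(i). For every $x\in\mathbb R^{k\times d}$,

$$
\big\|\hat J_R(x)-\mathbb P_n\{DR(T)xX\eta^\top\}\big\|\le\|x\|\{2L(\|e\|+\|\xi\|_n)+L\Delta\}.
$$

Since $E(X\eta^\top\mid U)=\operatorname{Cov}(X\mid U)$, the empirical mean on the left has expectation $J_R(x)$. It does not involve $\theta'$. With high probability it is within $\|x\|/4$ of its expectation for all $x$.

By (S1), $R$ is therefore feasible in step 2(b) whenever $\|e\|\le a_0$, provided $a_0$ is small in terms of $L$. Since $R(T)=0$, optimality of $\hat R$ gives

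$$
\|\hat R(V_0)\|_n\le\|R(V)\|_n+L\|e\|\le2L\|e\|+C\ell. \tag{S3}
$$

Taylor expansion of $\hat R(V_0)$ about $V$ yields

$$
\mathbb P_n\{\hat R(V)\hat\eta^\top\}=\hat J_{\hat R}(e)+\mathbb P_n\{\hat R(V_0)\hat\eta^\top\}+B,\qquad\|B\|\le K\|e\|^2 .
$$

The constraint in step 2(b) implies $\|\hat J_{\hat R}^{-1}\|_{\rm op}\le1$. The error $e^+$ after the update thus satisfies

$$
\begin{aligned}
\|e^+\|&\le\|\mathbb P_n\{\hat R(V_0)\eta^\top\}\|+\Delta\|\hat R(V_0)\|_n+K\|e\|^2\\
&\le K\|e\|^{3/2}+C\delta(\delta+\|e\|^{1/2}),
\end{aligned}
$$

by (S5), (S1) and (S3). Choose $a_0$ so that also $Ka_0^{1/2}\le1/4$. Young's inequality then gives

$$
\|e^+\|\le\|e\|/2+C\delta^2 .
$$

All iterates remain within $a_0$ of $\theta$. After $\lceil\log_2n\rceil$ updates, the error is at most $a_0/n+2C\delta^2$, which is $O(\delta^2)$.

**Part (4) The direct effects.** At the final iterate, (S1) and (S2) are both $O(\delta)$. For each $\zeta$ in Lemma C1, decompose

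$$
\hat\pi(V)-\pi(T)=\{\hat\pi(V)-\hat\pi(V_0)\}+(\hat\pi-\pi)(V_0)+\{\pi(V_0)-\pi(T)\}.
$$

The empirical inner product of $\zeta$ with each term is $O(\delta^2)$. For the first term this follows from $\|e\|\le C\delta^2$, for the second from (S5), and for the third from (S4). The same holds for $\hat m_j(V)-m_j(T)$, uniformly in $j$.

Products of two regression errors are $O(\delta^2)$ by the Cauchy–Schwarz inequality. Hence the numerator of $\hat\beta_j$ and the matrix $\hat\Sigma$ differ from their oracle counterparts by $O(\delta^2)$. The oracle numerators are uniformly bounded, and $\mathbb P_n(\eta\eta^\top)\succeq I/(2\Lambda)$ with high probability. The result follows because $\delta^2\le2(\ell^2+n^{-1/2-c})$. ∎

### C.2 Auxiliary lemma

**Lemma C1 (Multiplier bounds).** *Let Assumption 2 hold and $p\le n^\Lambda$. For sufficiently small $c=c(r,t)>0$, the following hold with high probability, simultaneously for all $f\in2\mathcal F_1$ and all $\zeta$ among the $\zeta_j$ and the coordinates of $\eta$. First, $\|\xi\|_n\le C\ell$ and $\mathbb P_n|\zeta|\le C$. Second,*

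$$
|\mathbb P_n[\zeta\{f(V_0)-f(T)\}]|\le C\delta^2, \tag{S4}
$$

$$
|\mathbb P_n\{\zeta f(V_0)\}|\le C\delta\{\delta+\|f(V_0)\|_n\}. \tag{S5}
$$

*Proof.* The variables $(1+|\zeta|)(1+\|\xi\|^2/\ell^2)$ have uniformly bounded moments of each order. Rosenthal's inequality of sufficiently high order and a union bound give

$$
\max_\zeta\mathbb P_n\{(1+|\zeta|)(1+\|\xi\|^2/\ell^2)\}\le C \tag{S6}
$$

with high probability. This proves the first assertion.

Cover $M$ by balls of radius $x^{1/t}$ and round the Taylor coefficients at their centres. This bounds the supremum-norm entropy of $2\mathcal F_1$ on $M$, at small scales $x$, by $Cx^{-r/t}\log(1/x)$. The class of first partial derivatives has the same bound with $t-1$ in place of $t$. Since $r<2t\le4(t-1)$, the two entropies are at most $Cx^{-\alpha}$ and $Cx^{-\alpha'}$ for some $\alpha\in(0,2)$ and $\alpha'\in(2,4)$. Choose $c$ so that

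$$
\tfrac14+\tfrac c2<\min\{1/(2+\alpha),\,1/\alpha'\}.
$$

We use the following form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6, applied to an $x_0$-net when $x_0>0$). Let the $w_i$ be independent, centred and bounded by one. Let $\mathcal G\ni0$ be a class of functions on fixed design points, with $\|g\|_n\le s$ and entropy at most $Cx^{-\nu}$. For $0\le x_0\le s/2$, with probability at least $1-2\exp(-u^2)$,

$$
\sup_{g\in\mathcal G}|\mathbb P_n(wg)|\le C\Big(x_0+n^{-1/2}\int_{x_0}^s x^{-\nu/2}\,dx+n^{-1/2}su\Big). \tag{S7}
$$

Condition on $U_1,\dots,U_n$. The multipliers we need are $\zeta$ and $\{\zeta\xi_l-E(\zeta\xi_l\mid U)\}/\ell$. They are centred and uniformly subexponential. Truncate them at $\log^2n$ and recentre. With high probability, this changes every multiplier by at most $1/n$. We may thus apply (S7) at the cost of a factor $2\log^2n$. Taking $u=\log n$ permits a union bound over all multipliers.

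First take $\nu=\alpha$, $x_0=0$ and $s=\rho$. By the choice of $c$, $|\mathbb P_n\{\zeta f(T)\}|\le\rho^2$ whenever $\|f(T)\|_n\le\rho$. The class $2\mathcal F_1$ is closed under shrinking towards zero, so rescaling gives

$$
|\mathbb P_n\{\zeta f(T)\}|\le\rho\{\rho+\|f(T)\|_n\}\qquad(f\in2\mathcal F_1). \tag{S8}
$$

Next apply (S7) to the partial derivatives, with $\nu=\alpha'$, $x_0=n^{-1/\alpha'}$ and $s=2L$. The resulting bound is at most $C\log^3n\cdot n^{-1/\alpha'}\le\rho$. Restoring the conditional means, which Assumption 2 controls, gives

$$
|\mathbb P_n\{\zeta Df(T)\xi\}|\le C(\ell\rho+\ell^2).
$$

The Taylor remainder $f(V_0)-f(T)-Df(T)\xi$ is at most $L\|\xi\|^2$ in absolute value. Together with (S6), this proves (S4). Finally, (S5) follows from (S4), (S8) and $\|f(V_0)-f(T)\|_n\le C\ell$. ∎

## D Inference with principal components

### D.1 Proof of Theorem 3

We verify Assumptions 2–4 conditionally on the additional sample. Put

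$$
H=A\bar h,\quad T=H(U),\quad\theta=A\beta/\sqrt p,\quad\xi=A\varepsilon/\sqrt p,\quad\ell=p^{-1/2}.
$$

Since $\mathcal I(a)\le E\|a\eta\|^2$, we have $E(\eta\eta^\top)\succeq\gamma I$. We work on the event of Lemma D1, with $\omega\le1/(2L_0)$ to be chosen. Then $\|H\|_{(t)}\le L_0$ and $\|H(u)-H(u')\|\ge\|u-u'\|/(2L_0)$ on $\mathcal U$, so Lemma D2 applies.

**Part (1) The equations and the choice of $L$.** With $\kappa$ and $\chi$ from Lemma D2, define

$$
R_1(z)=\chi(z)[z-H\{\kappa(z)\}].
$$

This map vanishes on $M=H(\mathcal U)$. Let $\mathcal T_u$ be the tangent space of $\bar h(\mathcal U)$ at $\bar h(u)$. The tangent space of $M$ at $H(u)$ is $A\mathcal T_u$. By Lemma D2,

$$
y^\top DR_1\{H(u)\}y\ge\operatorname{dist}(y,A\mathcal T_u)^2-C\lambda\|y\|^2 .
$$

Lemma D1 gives $\|(I-A^\top A)x\|\le L_0\omega\|x\|$ for $x\in\mathcal T_u$. Choose $x$ so that $Ax$ is the projection of $y$ onto $A\mathcal T_u$. Then $\|x\|\le2\|y\|$, and

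$$
\operatorname{dist}(A^\top y,\mathcal T_u)\le\|A^\top y-x\|\le\operatorname{dist}(y,A\mathcal T_u)+2L_0\omega\|y\| .
$$

Taking $y=e\eta$ and averaging yields

$$
\langle e,J_{R_1}(e)\rangle\ge\mathcal I(A^\top e)-C(\lambda+\omega)\|e\|^2\ge\gamma\|e\|^2/2,
$$

once $\lambda$ is fixed and small and $\omega$ is below a fixed threshold. Set $R=4R_1/\gamma$.

Compose the functions $E(X\mid U=\cdot)$ and $E(Y_j\mid U=\cdot)$ with $\kappa$ to obtain $\pi$ and $m_j$. The $\|\cdot\|_{(t)}$-norms of $R$, $\pi$ and $m_j$ are bounded independently of $k$, $p$ and $\omega$. Fix $L\ge L_0$ above this bound. Assumptions 3 and 4(i) now hold.

**Part (2) The choice of $\tau$.** Put $s=\min\{a_0(L),1/(2L)\}$ and $\Lambda_0=\Lambda_0(s)$. For $a_0\le\|e\|\le2L$, take the predictor $f$ that Assumption 6(ii) provides for $A^\top e$, and use $z\mapsto f(A^\top z)$.

The vectors $A^\top(T+eX)$ and $\bar h(U)+A^\top eX$ differ by at most $\omega$. The risk therefore increases by at most $4\Lambda_0\omega$. Requiring $\omega\le1/(8\Lambda_0^2)$ gives Assumption 4(ii) for every $\Lambda\ge2\Lambda_0$. Now fix $\tau$ by Lemma D1. These choices are not circular, because $L$ and $a_0$ do not depend on $k$.

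**Part (3) Regularity.** We have $\|\theta\|\le L_0$, $\|T\|\le L_0$ and $k\le C/\tau$. The covering bound holds because $M$ is a Lipschitz image of $\mathcal U$. The exponential moment bound follows from Assumption 5(iii), since $\xi/\ell=A\varepsilon$ and $\zeta_j=\beta_j\eta+\varepsilon_j$.

Finally, $E(\xi\eta^\top\mid U)=0$, and the entrywise bound on $A$ gives

$$
|E(\zeta_j\xi_l\mid U)|\le p^{-1/2}\max_i|A_{li}|\sum_i|E(\varepsilon_j\varepsilon_i\mid U)|\le\frac{C}{p\sqrt\tau}.
$$

For a further outcome, the same bound holds with $\zeta_0$ in place of $\varepsilon_j$. Assumption 2 thus holds with a fixed $\Lambda$, and Theorem 2 gives (3). ∎

### D.2 Proof of Corollary 1

By (3), $\sqrt n(\hat\beta_j-\tilde\beta_j)\to0$ in probability. The oracle error is

$$
\tilde\beta_j-\beta_j=\mathbb P_n(\varepsilon_j\eta^\top)\{\mathbb P_n(\eta\eta^\top)\}^{-1},
$$

to which Lyapunov's central limit theorem applies. By (S1) and (S2), both $\|\hat\eta-\eta\|_n$ and $\|\hat\varepsilon_j-\varepsilon_j\|_n$ tend to zero in probability. Since $\eta$ and $\hat\eta$ are bounded and $\varepsilon_j$ has bounded fourth moment, so does $\|\hat\varepsilon_j\hat\eta-\varepsilon_j\eta\|_n$. Thus $\hat S_j$ is consistent, and Slutsky's lemma completes the proof. ∎

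### D.3 Auxiliary lemmas

**Lemma D1 (Principal components).** *Under the conditions of Theorem 3, for each $\omega>0$ and every sufficiently small fixed $\tau$, the following hold with high probability. The number of components is at most $C/\tau$, and $\max_{l,j}|A_{lj}|\le C/\sqrt{p\tau}$. On $\mathcal U$, the map $(I-A^\top A)\bar h$ is bounded by $\omega$ and is $\omega$-Lipschitz.*

*Proof.* Bernstein's inequality gives $\max_j\mathbb P_mY_j^2\le C$ with high probability. Hence $S=\mathbb P_m(YY^\top)/p$ has trace at most $C$, which bounds $k$. If $a$ is a unit eigenvector of $S$ with eigenvalue $s\ge\tau$, then

$$
|a_j|=\frac{|\mathbb P_m(Y_j\,a^\top Y)|}{ps}\le\frac C{\sqrt{ps}} .
$$

Now let $a$ be any unit vector with $Aa=0$, so that $\mathbb P_m(a^\top Y)^2/p\le\tau$. The $m\times p$ noise matrix has independent, centred, sub-Gaussian rows. A union bound over $1/4$-nets of the two unit spheres shows that its operator norm is at most $C(\sqrt m+\sqrt p)$ with high probability. Thus $\mathbb P_m(a^\top\varepsilon)^2/p=o(1)$ uniformly in $a$.

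Put $x=\beta^\top a/\sqrt p$ and $g=a^\top\bar h$. Then $\|x\|\le L_0$ and $\|g\|_{(t)}\le L_0$. The pairs $(x,g|_{\mathcal U})$ lie in a fixed set that is totally bounded in the supremum norm. The uniform law of large numbers therefore gives

$$
E(x^\top\eta)^2+E\{x^\top E(X\mid U)+g(U)\}^2=E\{x^\top X+g(U)\}^2\le2\tau .
$$

It follows that $\|x\|^2\le2\tau/\gamma$, and then that $\int_{\mathcal U}g^2\le C\tau$.

Since $t\ge2$, these functions $g$ are relatively compact in $C^1(\mathcal U)$ by the Arzelà–Ascoli theorem. Their $C^1(\mathcal U)$-norms therefore tend to zero uniformly as $\tau\to0$. On a fixed compact manifold, this norm bounds the Euclidean Lipschitz constant up to a fixed factor. Taking the supremum over $a$ proves the last claim. ∎

**Lemma D2 (A smooth encoder).** *Let $H:\mathbb R^D\to\mathbb R^k$ satisfy $\|H\|_{(t)}\le L_0$ and $\|H(u)-H(u')\|\ge\|u-u'\|/(2L_0)$ on $\mathcal U$. Let $\Pi_u$ be the orthogonal projection onto the tangent space of $H(\mathcal U)$ at $H(u)$. For all sufficiently small $\lambda$, there are maps $\kappa:\mathbb R^k\to\mathbb R^D$ and $\chi:\mathbb R^k\to[0,1]$ such that*

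$$
\kappa\{H(u)\}=u,\qquad\|DH(u)D\kappa\{H(u)\}-\Pi_u\|_{\rm op}\le C\lambda\qquad(u\in\mathcal U).
$$

*The function $\chi$ equals one near $H(\mathcal U)$ and vanishes at distance greater than one from it. Both maps have $\|\cdot\|_{(t)}\le C(\lambda)$. No constant depends on $k$ or $H$, and $C$ does not depend on $\lambda$.*

*Proof.* Extend $\mathcal U$ slightly across its boundary, if it has one. Choose a $(\lambda/L_0)$-net $u_1,\dots,u_N$ of $\mathcal U$. Let the columns of $Q_i$ be an orthonormal basis of the tangent space at $H(u_i)$.

On the manifold, the map $u\mapsto Q_i^\top\{H(u)-H(u_i)\}$ has a derivative at $u_i$ whose singular values are at least $1/(2L_0)$. By the inverse function theorem, it has a local inverse $\iota_i$ on a ball of fixed radius, with uniformly bounded derivatives up to order $t$ in the sense of $\|\cdot\|_{(t)}$. Put

$$
\kappa_i(z)=\iota_i[Q_i^\top\{z-H(u_i)\}].
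$$

Suppose $u\in\mathcal U$ and $\|H(u)-H(u_i)\|\le3\lambda$. Then $\|u-u_i\|\le6L_0\lambda$, so for small $\lambda$ the map $\kappa_i\circ H$ is the identity on the manifold near $u$. Hence $DH(u)D\kappa_i\{H(u)\}$ is the identity on the tangent space at $H(u)$. Tangent spaces vary in a Lipschitz manner, so $\|Q_i^\top y\|\le C\lambda\|y\|$ for every normal vector $y$ at $H(u)$. Thus $DH(u)D\kappa_i\{H(u)\}$ is within $C\lambda$ of $\Pi_u$.

Let $\psi_i$ be a smooth radial function with values in $[0,1]$ that equals one within distance $2\lambda$ of $H(u_i)$ and vanishes beyond distance $3\lambda$. Set

$$
\chi_i=\psi_i\prod_{j<i}(1-\psi_j),\qquad\chi=\sum_i\chi_i,\qquad\kappa=\sum_i\chi_i\kappa_i .
$$

Then $\chi=1$ near $H(\mathcal U)$. At $H(u)$, every relevant $\kappa_i$ equals $u$, and $\sum_iD\chi_i=0$. Therefore $\kappa\{H(u)\}=u$ and $D\kappa=\sum_i\chi_iD\kappa_i$ there, which gives the derivative bound. The number $N$ and the operator norms of the derivatives of $\psi_i$ do not depend on $k$. The product and chain rules give the remaining bounds. ∎

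## E Lower bounds

*Proof of Theorem 4.*

**Part (i).** Write $\pi(u)=E(X\mid U=u)$. Let $Dh(u)^+$ be the pseudoinverse of the derivative of $h$ restricted to the tangent space of $\mathcal U$. Choose a smooth function $\chi$ that vanishes near the boundary and equals one wherever $\operatorname{Cov}(X\mid U=u)\ne0$. For each value $x$ of $X$, let $\Phi^x_s$ be the flow on $\mathcal U$ of the vector field

$$
u\mapsto-\chi(u)Dh(u)^+a\{x-\pi(u)\}.
$$

Define $P_s$ by

$$
U_s=\Phi_s^X(U),\qquad h_s=h-sa\pi,\qquad Y=(\beta+sa)X+h_s(U_s)+\varepsilon .
$$

This is a model of the form (1) with latent state $U_s$. Its conditional densities vary smoothly in $s$.

Where $\chi\ne1$, we have $\eta=0$ almost surely. The derivative at $s=0$ of $E(Y\mid X,U)$ is therefore

$$
a\eta-(I-N_U)a\eta=N_Ua\eta .
$$

The law of $(X,U)$ does not depend on $s$. The divergence between the laws of $(X,U,Y)$ is thus $E\|sN_Ua\eta+O(s^2)\|^2/2$, and it bounds the divergence between the laws of $(X,Y)$.

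If $a$ is flat, this bound is $O(s^4)$. Take $s=c_2n^{-1/4}$ with $c_2$ small. By Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation. Their values of $\beta_j$ differ by $s\|a_j\|$, and the two-point testing bound gives the claim.

**Part (ii).** Choose $\Gamma\in\mathbb R^{p\times2}$ with $\Gamma^\top\Gamma=pI$, uniformly bounded entries and first column $(1,\dots,1)^\top$. Let $X\sim\operatorname{Bernoulli}(1/2)$ be independent of $U$, which is uniform on the circle. With an independent fair sign, set

$$
z=(1-2/p)U+(X/p,0)^\top,\qquad U'=z\pm(1-\|z\|^2)^{1/2}\frac{z^\perp}{\|z\|},\qquad Y=\Gamma U'+W .
$$

Here $z^\perp$ is $z$ rotated by a right angle, and $W\sim\mathcal N(0,I_p)$ is independent of everything else. The point $U'$ lies on the unit circle.

With latent state $U$, the conditional mean of $Y$ is $\Gamma z$, so every effect equals $1/p$. The noise is $\Gamma(U'-z)+W$. Since $\|U'-z\|^2\le6/p$, its first term is conditionally centred, has bounded norm and has entries of order $p^{-1/2}$. Assumption 5(iii) therefore holds.

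With latent state $U'$, every effect is zero and the noise is $W$. We have $p(1-\|z\|^2)=4-2XU_1+O(1/p)$, where the remainder is smooth. For each value of $X$ and each sign, the map $U\mapsto U'$ thus tends to the identity in $C^{t+1}$. The conditional densities of $U'$ consequently tend to the uniform density in $C^t$. Both models satisfy Assumption 5.

It remains to check Assumption 6. For the uniform law on a circle, $E(N_U)\succeq I/2$. Part (i) of the assumption therefore holds in both models with $\gamma=1/12$ for large $p$.

For part (ii), let $M$ be the circle $\bar h(\mathcal U)$ and take $f(y)=\min\{1,\Lambda_0\operatorname{dist}(y,M)\}$. Its risk is at most

$$
\operatorname{pr}\big[\operatorname{dist}\{\bar h(U)+e,M\}\le1/\Lambda_0\big].
$$

A circle meets a nonzero translate of itself in at most two points, and the latent densities are uniformly bounded. This probability therefore tends to zero as $\Lambda_0\to\infty$. After a rotation the problem is three-dimensional, so compactness makes the convergence uniform over $s\le\|e\|\le1/s$ and over $p$.

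**Part (iii).** Let $U$ be uniform and $\operatorname{pr}(X=1\mid U)=(2+U_1)/4$. Obtain $U'$ by rotating $U$ through the angle $\pm\sigma$, with an independent fair sign and $\sigma=p^{-1/2}$. Set

$$
Y=\Gamma U'/\cos\sigma+W,\qquad Y_0=U_1 .
$$

Since $E(U'\mid X,U)=U\cos\sigma$, we have $\beta=0$ with either $U$ or $U'$ as the latent state. Both states are uniform, and the conditional variance of $X$ is at least $3/16$. Assumptions 5 and 6 follow as in Part (ii). The conditions on $Y_0$ also hold: $\zeta_0=0$ in the first model, and in the second $\zeta_0$ is bounded and independent of $\varepsilon=W$.

Given $U$, the projected direct effect on $Y_0$ is zero. Given $U'$,

$$
E\operatorname{Cov}(X,Y_0\mid U')=\tfrac14E\operatorname{Var}(U_1\mid U')=\tfrac18\sin^2\sigma .
$$

Since $E\operatorname{Var}(X\mid U')\le1/4$, the projected direct effect is at least $(\sin^2\sigma)/2$. This exceeds $1/(3p)$ for large $p$. ∎
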